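# Naive Bayesian Learning on Bounded-Degree Random Networks: A Poisson–Dirichlet Law for the Influence of Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Bayesian agents exchange entire beliefs and combine them as if they were independent. We determine how much information survives this process on a uniformly random network with degrees in $\{3,\dots,D\}$, a positive fraction of them equal to $D$. The informed agents, or seeds, hold independent Gaussian signals of equal precision. One computable exponent $\alpha$ of the degree distribution governs the outcome. If $\alpha>1$, then $k$ randomly placed seeds produce a consensus with mean squared error $O(1/k)$. If $\alpha<1$, then as first the population $N$ and then $k$ tend to infinity, the weights of the seeds converge to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$, and the error converges to $1-\alpha$ times that of a single signal. In this case, seeding a ball around a random agent also fails, and informing everybody yields the precision of only $(\log N)^{1+o(1)}$ signals. The case $\alpha<1$ can occur when everyone has three or four neighbors. The boundary case $\alpha=1$ is not treated.

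## 1 Introduction

This paper asks whether naive agents who communicate their confidence aggregate information on a typical sparse network. In the model of Anunrojwong and Sothanaphan [1], agents repeatedly apply Bayes' rule to their neighbors' beliefs and ignore repetition. With Gaussian beliefs, the consensus weights each signal by its precision and by the eigenvector centrality of its owner.

The main application in [1] is to seeding. Under the averaging rule of Banerjee et al. [2], seeds can block one another. Under the naive Bayesian rule they cannot, and on a regular network all equally precise seeds count equally. Real networks are irregular, however, and a planner needs to know whether adding seeds makes the consensus accurate.

We show that it need not, even when degrees differ by at most one. Centrality can be generated by a rare group of about $\log N$ agents and reach everyone else along long paths. The centrality of a typical agent then has a power-law tail with infinite mean. A few seeds outweigh all the others, and we compute exactly the error that remains.

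### 1.1 Contributions

Let the network be uniformly random with degree distribution $p$ on $\{3,\dots,D\}$, where $p_D>0$. Put
$$q=D-1,\qquad \lambda_0=2\sqrt q,\qquad \hat p_d=\frac{d\,p_d}{\sum_j j\,p_j}.$$
Let $\mathbb T$ be the random tree in which every vertex independently has $d-1$ children with probability $\hat p_d$. For $y$ in generation $\ell$, let $w_\ell(y)$ be the sum of $\lambda_0^{-\text{length}}$ over walks that start at $y$, stay in the first $\ell$ generations, and stop on first reaching the root. The *influence exponent* $\alpha$ is defined by
$$M(\alpha)=1,\qquad M(s)=\lim_{\ell\to\infty}\Big(\mathbb E\sum_{|y|=\ell}w_\ell(y)^s\Big)^{1/\ell}. \tag{1}$$
Section 4 shows that $\alpha$ is well defined and gives computable bounds that converge to it.

For a seed set $S$, let $Q(S)$ be the mean squared error of the consensus divided by that of one signal. Optimal aggregation gives $1/|S|$, so $1/Q(S)$ is the effective number of signals. Recall that $\mathrm{PD}(\alpha,0)$ is the law of the ranked points of a Poisson process of intensity $x^{-1-\alpha}dx$ on $(0,\infty)$, divided by their sum [3].

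**Theorem 1.1 (Seeding).** *Let $S_k$ be a uniformly random set of $k$ agents.*

*(a) If $\alpha>1$, then $\limsup_N\mathbb E\,Q(S_k)\le C/k$.*

*(b) If $\alpha<1$, then as $N\to\infty$ and then $k\to\infty$, the ranked consensus weights of the seeds converge in distribution in $\ell^1$ to $\mathrm{PD}(\alpha,0)$. In particular,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\big|\mathbb E\,Q(S_k)-(1-\alpha)\big|=0 .$$

*(c) If $\alpha<1$ and the seeds form the ball $B(o,j)$ of radius $j$ around a uniformly random agent, then*
$$\lim_{J\to\infty}\limsup_{j\to\infty}\limsup_{N\to\infty}\mathbb P\big(1/Q(B(o,j))>J\big)=0 .$$

**Theorem 1.2 (Everybody informed).** *Let all $N$ agents be seeds. With probability tending to one:*

*(a) if $\alpha>1$, then $1/Q\ge cN$;*

*(b) if $\alpha<1$, then $1/Q=(\log N)^{1+o(1)}$, and some set of $(\log N)^{1+o(1)}$ agents holds all but $o(1)$ of the consensus weight.*

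Section 2 states the model and Section 3 collects standard tools. Section 4 studies $\alpha$ and settles the case $\alpha>1$. Section 5 locates the source of centrality when $\alpha<1$ and shows that it has no close competitor. Section 6 deduces that typical centralities satisfy a distributional equation and finds the tail of every solution. Section 7 gives examples.

### 1.2 Related Literature

The update rule is due to [1] and, for finite state spaces, to Rahimian and Jadbabaie [4]. These papers identify the consensus on a fixed network. Our question is the analogue for their rule of the wisdom-of-crowds question of Golub and Jackson [5] and the seeding question of [2]. Dasaratha and He [6] study the neglect of repetition when agents act once, in sequence.

Localization of eigenvector centrality at hubs is well known [7], and is proved for Erdős–Rényi graphs of constant mean degree in [8]. That mechanism uses unbounded degrees. For bounded degrees, the closest work is by Kabashima and Takahashi [9]. They derive a version of equation (6) below by the non-rigorous cavity method and solve it approximately. They also identify clumps of maximal-degree vertices as the reason that the top eigenvalue can approach $\lambda_0$. To our knowledge, the law of the seed weights and the size $(\log N)^{1+o(1)}$ are new.

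Several techniques are borrowed. Section 5 follows the pattern of Lifshitz-tail and Wegner estimates for random Schrödinger operators, where the use of Sperner's theorem goes back to Bourgain and Kenig [10]. Resampling the boundary of a ball is used for regular graphs in [11]. Section 6.2 adapts the method of Durrett and Liggett [12] for fixed points of the smoothing transform. In our equation the weights are not independent of the summands.

## 2 Model

### 2.1 Social Network

Let $G$ be uniform among simple graphs on $N$ vertices having exactly $N_d$ vertices of degree $d$, for $3\le d\le D$. We assume $N_d/N\to p_d$ and $p_D>0$. "With high probability" (whp) refers to $N\to\infty$. The constants $c,C>0$ may depend on $p$.

Let $A$ be the adjacency matrix and $\lambda_1$ its top eigenvalue. The graph is connected whp, and we work on that event. Let $v$ and $\varphi$ be the positive top eigenvector, normalized by $\|v\|_1=1$ and $\|\varphi\|_2=1$. The self-loops used in [1] replace $A$ by $A+I$ and do not change $v$.

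We write $\lambda(H)$ for the top eigenvalue of a graph or an induced subgraph $H$, and $u(S)=\sum_{x\in S}u(x)$.

### 2.2 Beliefs and Consensus

The prior on the state $\theta^*\in\mathbb R$ is flat. Each seed $i\in S$ observes an independent signal $s_i\sim\mathcal N(\theta^*,\sigma^2)$, and the other agents start with the prior. In every round, each agent multiplies her belief by those of her neighbors.

At time $t$, agent $j$ has counted $s_i$ exactly $((A+I)^t)_{ij}$ times. By the Perron–Frobenius theorem, as in [1, Section 7.3], all beliefs concentrate at $\sum_{i\in S}c_is_i$, where
$$c_i=\frac{v(i)}{v(S)},\qquad\text{so that}\qquad Q(S)=\sum_{i\in S}c_i^2 .$$
When everybody is a seed, $1/Q=\|\varphi\|_1^2$.

## 3 Mathematical Preliminaries

### 3.1 Random Graphs

In the *configuration model*, a vertex of degree $d$ has $d$ cyclically ordered half-edges, and all half-edges are paired uniformly at random. The result is simple with probability bounded away from zero. Conditioned on simplicity and randomly relabeled, it has the law of $G$. We use four standard facts; see [13], and [14] for (G3).

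- **(G1)** An exploration of at most $N^{1/4}$ pairs can be coupled, with error $O(N^{-1/2})$, to a forest whose non-root degrees are independent with law proportional to $dN_d$. This also holds conditionally on an earlier exploration of that size. Empirical neighborhood laws converge to those of the unimodular tree $\mathbb T^\circ$, whose root has degree law $p$ and whose branches are copies of $\mathbb T$.
- **(G2)** Whp every ball of radius $\frac1{10}\log_DN$ contains at most one cycle.
- **(G3)** Whp every set $S$ of at most $N/2$ vertices has at least $c|S|$ outgoing edges.
- **(G4)** For each $\delta>0$ there is $\varepsilon>0$ such that whp every set $S$ of at most $\varepsilon N$ vertices spans at most $(1+\delta)|S|$ edges.

The eigenvalue equation shows that $v$ changes by a factor of at most $D$ along an edge. By (G3), the diameter is $O(\log N)$, and the $j$-neighborhood of any half of the vertices misses at most $Ne^{-cj}$ vertices. Apply this to the two sides of the median of $v$. It follows that $\log(v(y)/v(y'))$ is tight for uniformly random $y,y'$.

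### 3.2 Eigenvalue Inequalities

**Lemma 3.1.** *Let $H$ have degrees at most $D$ and adjacency matrix $A$. Let $f\ge0$ satisfy $0<\|f\|_2\le1$.*

*(a) For $\varepsilon>0$, some set $S$ of size at most $\|f\|_1^2/\varepsilon$ has $\lambda(S)\ge\langle f,Af\rangle-2D\varepsilon$.*

*(b) If $f$ is a unit top eigenvector and $f'$ is its restriction to the complement of $Y$, then $\lambda(H-Y)\ge\langle f',Af'\rangle\ge\lambda(H)-2D\sum_{Y}f^2$.*

*(c) Attaching a new leaf to $z$ gives a graph with top eigenvalue at least $\langle f,Af\rangle+f(z)^2/(2D)$.*

*(d) If every finite set $S$ spans at most $(1+\delta)|S|$ edges, then $\|A\|\le\lambda_0+\delta\sqrt q$.*

*Proof.* If $0\le f'\le f$, then $\langle f',Af'\rangle\ge\langle f,Af\rangle-2\langle f-f',Af\rangle$. This gives (b), and it gives (a) with $f'=(f-\varepsilon/\|f\|_1)_+$. For (c), extend $f$ to the leaf by $f(z)/D$.

Part (d) is a fractional form of the orientation bound of Hayes [15]. It suffices to treat finite $H$. By max-flow min-cut, the edges can be oriented fractionally with out-degrees at most $1+\delta$. For an edge oriented from $x$ to $y$, use $2f(x)f(y)\le\sqrt qf(x)^2+f(y)^2/\sqrt q$, and sum. ∎

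The next lemma is a Faber–Krahn inequality: a small forest cannot have an eigenvalue very close to $\lambda_0$.

**Lemma 3.2.** *A forest with $n$ vertices and degrees at most $D$ has top eigenvalue at most $\lambda_0\cos a$, where $a=\pi/(\log_qn+6)$.*

*Proof.* Root each component at a leaf. Let $\sigma_x=1+(q-1)n_x$, where $n_x$ is the size of the subtree at $x$. Pad the children of $x$ to $q$ with dummies having $\sigma=1$. Their values of $\sigma$ then sum to $\sigma_x$. For $t=\log_q\sigma\in[0,\log_qn+1]$, put
$$\Psi(\sigma)=q^{-1/2}\,\frac{\sin a(t+1)}{\sin a(t+2)}>0 .$$
As a function of $t$, it satisfies $\Psi'>0$ and $\Psi''/\Psi'=-2a\cot a(t+2)\le2/3<\log q$. Hence $\Psi$ is concave in $\sigma$.

On the edge from $x$ to its parent $y$, use $2f(x)f(y)\le f(x)^2/\Psi(\sigma_x)+\Psi(\sigma_x)f(y)^2$. By concavity, the total coefficient of $f(x)^2$ is at most $q\Psi(\sigma_x/q)+1/\Psi(\sigma_x)=\lambda_0\cos a$. ∎

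## 4 Understanding the Exponent

### 4.1 Weights on Trees

Consider a tree with root $o$ and degrees at most $D$. Let $g_x$ be the sum of $\lambda^{-\text{length}-1}$ over closed walks at $x$ in the subtree below $x$. Then
$$g_x=\Big(\lambda-\sum_{y\text{ child of }x}g_y\Big)^{-1}.$$
The *weight* $w(y)=\prod_{o<x\le y}g_x$ is the sum of $\lambda^{-\text{length}}$ over walks from $y$ stopped on first reaching $o$. Unless stated otherwise, $\lambda=\lambda_0$. The quantity $w_\ell$ in (1) is the weight in the tree cut at depth $\ell$.

**Lemma 4.1.** *(a) If $x$ has at most $q$ children, then $\lambda_0^{-1}\le g_x\le q^{-1/2}$. If $|y|=\ell$, then $w_\ell(y)\le w(y)\le(\ell+1)w_\ell(y)$.*

*(b) Suppose that the depth is at most $h$ and $0\le\delta\le(6h)^{-2}$. Then the weights at $\lambda=(1-\delta)\lambda_0$ are at most twice those at $\lambda_0$.*

*Proof.* The bounds on $g_x$ follow by induction and monotone convergence.

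Let $g'$ denote the values in the cut tree. If $g'\ge(1-\varepsilon)g$ at the children of $x$, the recursion gives $g_x/g'_x\le1+\varepsilon$. Starting from $\varepsilon=1$ at depth $\ell+1$, we obtain $g_x/g_x'\le1+1/j$ at depth $\ell+1-j$. The product of these bounds is $\ell+1$.

For (b), let $g'$ denote the values at $\lambda$. If $g'\le(1+\varepsilon)g$ at the children of $x$, then $g_x/g'_x\ge1-\varepsilon-2\delta$. By induction, $g'_x\le(1+4j\delta)g_x$ at depth $h+1-j$. Finally, $e^{4h^2\delta}\le2$. ∎

The proof also shows that $g_x$ is a continuous function of the subtree in the local topology.

On $\mathbb T$, put $z_\ell(s)=\mathbb E\sum_{|y|=\ell}w_\ell(y)^s$ for $s\ge0$. Splitting paths at depth $a$ gives
$$z_az_b\le z_{a+b}\le(a+1)^sz_az_b .$$
So the limit in (1) exists, and
$$z_\ell(s)\le M(s)^\ell\le(\ell+1)^sz_\ell(s). \tag{2}$$
Thus $M$ is jointly continuous in $(p,s)$ for fixed $D$. We have $M(0)=\mu:=\sum_d(d-1)\hat p_d\ge2$. Since $w_\ell\le q^{-\ell/2}$, the function $M$ decreases strictly to zero. Hence $\alpha$ exists, is unique, and depends continuously on $p$.

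If $p_D=1$, then $\alpha=2$. So $\alpha<1$ implies $p_D<1$.

**Lemma 4.2.** *Let $\alpha<1$ and $Z_\ell=\sum_{|y|=\ell}w(y)$. There are $a>0$ and $\kappa>1$ such that*
$$\mathbb E\exp\Big(a\sum_\ell\kappa^\ell Z_\ell\Big)\le2 .$$
*This holds uniformly over degree laws near $p$ and over root degrees at most $D$.*

*Proof.* Since $M(1)<1$, we can choose $b$ such that the numbers $t_y=2(b+1)w_b(y)$, for $|y|=b$, satisfy $t_y\le1$ and $\mathbb E\sum t_y<1/4$. This remains true near $p$.

Let $Y$ be the minimal solution of $Y=1+\sum_yt_yY_y$, where $Y_y$ is the same quantity for the subtree at $y$. Lemma 4.1 gives $Y\ge\sum_j2^jZ_{jb}$.

The sum $\sum t_y$ is bounded, so there is $s_0>0$ with $2s_0\sum t_y\le1$. Suppose that a truncation of $Y$ satisfies $\mathbb Ee^{sY}\le e^{2s}$ for all $s\in[0,s_0]$. Then the next truncation satisfies
$$\mathbb Ee^{sY}\le e^s\,\mathbb Ee^{2s\sum t_y}\le e^s\Big(1+4s\,\mathbb E\sum t_y\Big)\le e^{2s}.$$
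So $Y$ satisfies the same bound. Now take $\kappa=2^{1/b}$, use $Z_{\ell+1}\le DZ_\ell$, treat the branches of the root separately, and decrease $a$. ∎

### 4.2 The Case $\alpha>1$

*Proof of Theorems 1.1(a) and 1.2(a).* For some $b$ we have $z_b(1)>1$. This remains true when the weights are computed at some $\lambda=\lambda_0+3\delta>\lambda_0$. By supermultiplicativity, $z_{jb}(1)\to\infty$ at this $\lambda$.

If $\lambda_1\le\lambda-\delta$, then $N^{-1}\langle\mathbf 1,(\lambda-A)^{-1}\mathbf 1\rangle\le1/\delta$. But expanding in walks and using (G1) bounds this quantity below by $\lambda^{-2}z_{jb}(1)-o(1)$ for every fixed $j$. Hence $\lambda_1>\lambda_0+2\delta$ whp.

By Lemma 3.1(a), some set of at most $C\|\varphi\|_1^2$ vertices has top eigenvalue above $\lambda_0+\delta$. By (G4) and Lemma 3.1(d), that set has at least $cN$ vertices. So $\|\varphi\|_1^2\ge cN$.

At a random vertex, $\sqrt N\varphi$ therefore has second moment $1$ and mean at least some $c_0>0$. By Chebyshev's inequality, its sum over $S_k$ is at least $c_0k/2$ except with probability $O(1/k)$. The sum of its squares over $S_k$ has mean $k$. The bound on $\mathbb E\,Q(S_k)$ follows. ∎

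## 5 Concentration of Influence

In Sections 5 and 6 we assume $\alpha<1$. The idea is that an eigenvector with eigenvalue near $\lambda_0$ loses mass in every typical neighborhood. It must therefore live on rare clusters of atypical vertices, and we show that very few of these clusters can compete for it.

### 5.1 Clusters

Let $h=\lfloor\log_q\log N\rfloor-C$ with $C$ large. An exploration from a random vertex finds a complete $q$-ary tree of depth $h$ with probability at least $N^{-1/10}$. By (G1), one of $N^{1/5}$ attempts succeeds whp. Hence
$$\lambda_1\ge\lambda_0\cos\frac{\pi}{h+2}. \tag{3}$$

Set
$$R=\log\log N,\quad \ell=\lceil\sqrt R\rceil,\quad r=\lceil R^2\rceil,\quad\gamma=(\log N)^{-2},\quad\lambda_-=\lambda_0\big(1-(12\ell)^{-2}\big).$$
By (3), $\lambda_1\ge\lambda_0-CR^{-2}$, and so $\lambda_1-\lambda_-\ge c/R$.

Call $x$ *bad* if $B(x,2\ell)$ is not a tree, or if its weights $w^x$, with $x$ as the root, satisfy
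$$\sum_{\operatorname{dist}(x,y)=\ell}w^x(y)>\frac1{2\ell}.$$
By (G1) and Lemma 4.2, an exploration finds $x$ bad with probability at most
$$2e^{-a\kappa^\ell/(2\ell)}+O(N^{-1/2})\le e^{-R^5}. \tag{4}$$

Link two bad vertices if they are within distance $3r$, and call the resulting classes *clusters*. The *core* $K^-$ of a cluster $K$ is its $\ell$-neighborhood, and its *hull* $K^+$ is its $r$-neighborhood. Let $U_j$ be the set of vertices at distance greater than $j\ell$ from every bad vertex.

**Lemma 5.1.** *Whp every core has at most $(\log N)^{1+o(1)}$ vertices, and every hull has diameter at most $\rho_0=\lfloor\log N/R\rfloor$ in $G$.*

*Proof.* Let $s=\lceil\log N/R^4\rceil$. In a cluster, take a maximal subset with mutual distances above $4\ell+2$. It is connected by steps of length at most $4r$. It suffices to show that it has fewer than $s$ elements. Otherwise it contains $s$ elements that are still connected by such steps.

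Fix $s$ vertices and explore their $(2\ell+1)$-balls in turn. By (4), the balls are disjoint and all the centers are bad with probability at most $e^{-sR^5}$.

Continue exploring to radius $4r$, which takes at most $n=sD^{4r+1}$ pairings. To connect the $s$ vertices, at least $s-1$ of these must hit a vertex already found. This has conditional probability at most $\binom n{s-1}(Cn/N)^{s-1}$.

Summing over the $\binom Ns$ choices gives at most $N(D^{O(r)}e^{-R^5})^s=o(1)$. ∎

**Lemma 5.2.** *Assume the conclusion of Lemma 5.1. Let $u\ge0$ satisfy $Au\ge\lambda u$ with $\lambda\ge\lambda_-$. Then $u(U_j)\le\ell^{-j}\|u\|_1$ for every $j$. Moreover, all but a fraction $o(1)$ of $\|u\|_1$ lies on the cores of clusters with $\lambda(K^+)\ge\lambda-\gamma$.*

*Proof.* Let $y\in U_{j+1}$. Iterate $u\le\lambda_-^{-1}Au$ from $y$, stopping each walk when it reaches distance $\ell$. A walk stopped at $x$ stays in $B(x,2\ell)$ and visits $x$ only at its end. Also $x\in U_j$, so $x$ is not bad.

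By Lemma 4.1(b), the weights in this ball are finite at $\lambda_-$. Hence the contribution of unstopped walks tends to zero, and
$$u(y)\le2\sum_{\operatorname{dist}(x,y)=\ell}w^x(y)\,u(x).$$
Summing over $y$ gives $u(U_{j+1})\le u(U_j)/\ell$. In particular, the mass outside all cores is at most $\|u\|_1/\ell$.

Now suppose that $\lambda(K^+)<\lambda-\gamma$. The inverse of $\lambda-A_{K^+}$ has nonnegative entries and norm at most $1/\gamma$. Writing $\partial K^+$ for the outer boundary, we get
$$u(K^-)\le|K^-|^{1/2}\,\gamma^{-1}D\,u(\partial K^+).$$
These boundaries are disjoint and lie in $U_{\lfloor(r-1)/\ell\rfloor}$. Their total mass is at most $e^{-R^{3/2}}\|u\|_1$, and this factor is smaller than every power of $1/\log N$. ∎

### 5.2 Few Clusters Compete

Call a cluster *competitive* if $\lambda(K^+)\ge\lambda_1-2\gamma$. Let $\varphi_K$ be a nonnegative unit top eigenvector of $K^+$. We first show that a competitive cluster can always be improved, because its eigenvector has mass on vertices of non-maximal degree.

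**Lemma 5.3.** *Whp every cluster has $\lambda(K^+)\le\lambda_0$, and every competitive cluster satisfies*
$$\sum_{z\in K^+,\ \deg z<D}\Big(\frac{\varphi_K(z)^2}{2D}-2\gamma\Big)_+\ge cR^{-6}.$$

*Proof.* Make the induced graph $K^+$ $D$-regular by attaching infinite trees, and let $\hat A$ be the resulting adjacency operator. By (G2), each component has at most one cycle. So Lemma 3.1(d) gives $\lambda:=\lambda(K^+)\le\|\hat A\|\le\lambda_0$.

Let $K$ be competitive. Lemma 5.2 applies to $\varphi_K$ extended by zero. It gives $\|\varphi_K\|_1\le2|K^-|^{1/2}\le(\log N)^{1/2+o(1)}$. It also shows that the mass on the outermost layer of $K^+$ is smaller than every power of $1/\log N$. Put
$$b^2=\|(\hat A-\lambda)\varphi_K\|_2^2=\sum_{z\in K^+}(D-\deg_{K^+}z)\,\varphi_K(z)^2 .$$

Let $\mathsf U_j(\cos t)=\sin((j+1)t)/\sin t$ be the Chebyshev polynomials. On a $D$-regular graph, the entries of $q^{j/2}\mathsf U_j(\hat A/\lambda_0)$ count the non-backtracking paths of lengths $j,j-2,\dots$ [16, Section 1.4]. With at most one cycle, two vertices are joined by at most two such paths of each length. So for $10R\le j\le11R$,
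$$\big|\langle\varphi_K,\mathsf U_j(\hat A/\lambda_0)\varphi_K\rangle\big|\le(j+2)q^{-j/2}\|\varphi_K\|_1^2=o(1).$$

On $[-1,1]$ we have $|\mathsf U_j'|\le(j+1)^3$. The spectral theorem therefore gives $|\mathsf U_j(\lambda/\lambda_0)|\le o(1)+(j+1)^3b$. Since $|\mathsf U_j|+|\mathsf U_{j+1}|\ge1$ on $[-1,1]$, we conclude that $b\ge cR^{-3}$.

Away from the outermost layer, $\deg_{K^+}z=\deg z$. So the sum of $\varphi_K(z)^2$ over $\deg z<D$ is at least $cR^{-6}$. Subtracting $2\gamma$ inside the positive parts costs at most $\sqrt\gamma\,\|\varphi_K\|_1=o(R^{-6})$. ∎

**Proposition 5.4.** *Whp there are at most $R^7$ competitive clusters.*

*Proof.* For a graph $H$, let $L_H(z)=\lambda(H)-\lambda(H-z)\ge0$. Lemma 3.1(b) gives $\sum_zL_H(z)\le2D$.

Let $G$ satisfy the preceding lemmas. Choose a competitive cluster $K$, a vertex $z\in K^+$ of degree $d<D$, and a vertex $u$ of degree $D$ at distance at least $3$ from $K^+$. There are at least $cN$ choices of $u$. Detach $D-d$ edges from $u$ and attach them to $z$.

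The new graph $G'$ is simple and has the same degree counts as $G$. It contains $K^+$ with a new leaf at $z$, while $G'-z$ is a subgraph of $G$. So Lemma 3.1(c) gives
$$L_{G'}(z)\ge\Big(\frac{\varphi_K(z)^2}{2D}-2\gamma\Big)_+ .$$

Sum this over all such $G,K,z,u$. A pair $(G',z)$ arises at most $2^DN$ times, so the left side totals at most $CN$ times the number of graphs. By Lemma 5.3, each competitive cluster contributes at least $cNR^{-6}$ to the right side. Thus, on an event of probability $1-o(1)$, the expected number of competitive clusters is $O(R^6)$. Markov's inequality finishes the proof. ∎

Let $X$ be the union of the competitive cores. Apply Lemma 5.2 to the top eigenvectors of $G$, $G-X$ and $U_1$. Together with (3) and Lemma 5.3, this shows that whp
$$
\begin{gathered}
|X|\le(\log N)^{1+o(1)},\qquad v(X)=1-o(1),\qquad|\lambda_1-\lambda_0|\le CR^{-2},\\
\lambda(G-X)\le\lambda_1-\gamma,\qquad\lambda(U_1)\le\lambda_- .
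\end{gathered}\tag{5}
$$

*Proof of Theorem 1.2(b).* By Cauchy–Schwarz, $1/Q\le(1+o(1))|X|$.

Conversely, suppose that $\|\varphi\|_1^2\le(\log N)^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Lemma 3.1(a) gives a connected subgraph with at most $R^3(\log N)^{1-\varepsilon}$ vertices and top eigenvalue at least $\lambda_1-O(R^{-3})$. By (G2), it has at most one cycle.

If it has a cycle, pass to its $\lceil R^3\rceil$-fold cyclic cover and delete a vertex of the cycle. The cover has the same top eigenvalue, and by Lemma 3.1(b) the deletion costs $O(R^{-3})$.

In either case we obtain a forest with at most $(\log N)^{1-\varepsilon/2}$ vertices and top eigenvalue at least $\lambda_1-O(R^{-3})$. This contradicts Lemma 3.2 and (3), whose bounds differ by order $R^{-2}$. ∎

### 5.3 A Gap at the Top

If two distant clusters were almost tied, a small change to the network could move the eigenvector from one to the other. The next proposition rules this out.

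**Proposition 5.5.** *Whp there is $x_0\in X$ with $\lambda(G-x_0)\le\lambda_1-N^{-1/10}$.*

*Proof.* Let $x_0$ maximize $\varphi$ over the cores of clusters with $\lambda(K^+)\ge\lambda_1-\gamma$. By Lemma 5.2 and (5), $\varphi(x_0)\ge(\log N)^{-2}$. We work in the configuration model. Put
$$\rho=\lfloor\tfrac1{100}\log_DN\rfloor-1,\qquad m=2^\rho,\qquad\Lambda(x)=\lambda(B(x,\rho_0)).$$

*Step 1: there are few candidates for $x_0$.* Let $t$ be the largest number such that $\mathbb E\,\#\{x:\Lambda(x)\ge t\}\ge m^{1/3}$. Call $x$ a *candidate* if $\Lambda(x)>t$. The expected number of candidates is less than $m^{1/3}$.

Two prescribed disjoint neighborhoods of size $N^{o(1)}$ occur together with $1+o(1)$ times the product of their probabilities. Each neighborhood meets only $N^{o(1)}$ others. By the second moment method, whp at least $m^{1/3}/2$ vertices have $\Lambda\ge t$.

On the other hand, if $\Lambda(x)\ge\lambda_1-\gamma$, then $B(x,\rho_0)$ meets $X$ by Lemma 5.2. There are only $N^{o(1)}$ such vertices. Therefore $t<\lambda_1-\gamma\le\Lambda(x_0)$, and $x_0$ is a candidate whp.

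*Step 2: a family of involutions.* Fix $x$ and reveal all edges with an endpoint in $B(x,\rho-1)$. This determines whether $x$ is a candidate. Let $e_1,\dots,e_m$ be the first $m$ unrevealed half-edges at distance $\rho$. Under (G2) they exist, because some branch at $x$ is a tree.

Let $f_i$ be the partner of $e_i$, and let $z_i$ be its vertex. Independently choose uniform half-edges $f_i'$, at vertices $u_i$. Call the configuration *generic* if these $2m$ vertices are distinct and lie outside $B(x,\rho)$. Given the revealed edges, this fails with probability $O(mD^{\rho+1}/N)$. So whp it holds for all candidates.

Define the $i$th involution on generic configurations as follows. Let $z_i$ and $u_i$ exchange the connections of their first $\min(\deg z_i,\deg u_i)$ half-edges, counted cyclically from $f_i$ and $f'_i$. Then exchange the names of $f_i$ and $f_i'$. Up to relabeling, this moves the surplus edges of the higher-degree vertex to the other one.

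These involutions commute and preserve the uniform measure. They also preserve the revealed edges, the set $Y=\{z_i,u_i:i\le m\}$, the graph $G-Y$, and the set $I=\{i:\deg z_i\ne\deg u_i\}$. The orbits of the involutions indexed by $I$ are cubes $\{0,1\}^I$, in which coordinate $i$ equals $1$ when $\deg z_i>\deg u_i$.

*Step 3: near ties form an antichain.* Let $E_x$ be the event that the configuration is generic, the graph is simple and connected, and:

1. $|I|\ge cm$, and no two $u_i$ are adjacent;
2. $\varphi(z_i)\ge N^{-1/90}$ for all $i$;
3. $\varphi^2$ has mass at most $N^{-1/2}$ on the $u_i$ and their neighbors;
4. $\lambda_1\le\lambda(G-Y)+2N^{-1/10}$.

Start from a point of $E_x$ and raise one or more coordinates. The new graph contains the old one with the $u_i$ and their neighbors deleted and with a new leaf at some $z_i$. By Lemma 3.1(b,c), the top eigenvalue grows by at least $cN^{-1/45}-CN^{-1/2}$. So condition 4 fails at the new point.

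Thus $E_x$ meets each cube in an antichain. By Sperner's theorem, it occupies a fraction $O(m^{-1/2})$ of the cube. The probability that $E_x$ holds for some candidate is therefore $O(m^{1/3-1/2})=o(1)$.

*Step 4: conclusion.* For $x=x_0$, conditions 1–3 hold whp. This uses $0<p_D<1$, the bound $\varphi(z_i)\ge D^{-\rho-1}\varphi(x_0)$, and the independence of the $u_i$ from $G$.

Suppose that $\lambda_1-\lambda(G-x_0)<N^{-1/10}$. Let $\psi$ be a nonnegative unit top eigenvector of $G-x_0$. Then
$$\varphi(x_0)\sum_{y\sim x_0}\psi(y)=\big(\lambda_1-\lambda(G-x_0)\big)\langle\varphi,\psi\rangle\le N^{-1/10}.$$
Along an edge of $G-x_0$, the vector $\psi$ grows by a factor of at most $D$. So $\psi(z_i)\le N^{-1/10+1/90}$. Whp also $\sum_i\psi(u_i)^2\le N^{-1/2}$. Hence $\sum_Y\psi^2=o(N^{-1/10})$, and Lemma 3.1(b) gives condition 4. By Step 3, this happens with probability $o(1)$. ∎

## 6 Convergence of Seed Weights

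A random seed lies far from $X$, where $v$ is tiny. To compare seeds, we need to understand these tiny entries to relative accuracy.

### 6.1 Messages

Let $f$ be a half-edge at a vertex $b$, paired with a half-edge at $a$. The non-backtracking paths from $b$ that do not begin with $f$ form a tree. Let $g_f$ be the value of $g$ at its root, and put
$$\beta_f=v(b)-g_f\,v(a).$$
We call $(g_f,\beta_f)$ the *message* from $b$ to $a$. The next lemma says that $\beta_f$ is the centrality that $b$ would have if the edge were cut.

**Lemma 6.1.** *Fix $j$, and let $o$ be a uniform vertex. Obtain $F$ from $G$ by deleting the edges leaving $B(o,j)$ and the edges at a bounded number of independent uniform half-edges. Whp the top eigenvalue of $F$ is simple, and a nonnegative multiple $V$ of its eigenvector satisfies:*

*(a) $V(y)=(1+o(1))v(y)$ for all but $o(N)$ vertices $y$;*

*(b) $\beta_f=V(b)+o(v(b))$ for each half-edge $f$ of a deleted edge whose vertex $b$ lies outside $B(o,j)$.*

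*Proof.* Given $G$, any particular vertex is an endpoint of a deleted edge with probability $O(1/N)$. So whp $x_0$ is far from these edges, and Lemma 3.1(b) gives $\lambda(F)\ge\lambda_1-N^{-1/2}$. This exceeds $\lambda(F-x_0)$ by Proposition 5.5, so $\lambda(F)$ is simple.

Let $\Gamma=(\lambda_1-A_{F-x_0})^{-1}$. For $y\neq x_0$, the eigenvalue equation gives
$$v(y)=V_0(y)+\sum_{(a',b')}\Gamma(y,b')\,v(a'),\qquad V_0(y)=v(x_0)\sum_{x\sim x_0}\Gamma(y,x),$$
where the sum runs over both orientations of the deleted edges.

Normalize $V$ by $V(x_0)=v(x_0)$. Then $V$ is given by the formula for $V_0$ with $\lambda(F)$ in place of $\lambda_1$. Expand both in walks. Terms of length at most $N^{1/5}$ agree up to a factor $1+o(1)$. Longer walks contribute at most $\exp(-cN^{1/10})v(x_0)$ by Proposition 5.5, whereas $v(y)\ge N^{-C}v(x_0)$. Hence $V=V_0+o(v)$ uniformly.

We have $\sum_y\Gamma(y,b')^2\le N^{1/5}$, so $\Gamma(y,b')=o(1)$ for all but $o(N)$ vertices $y$. The ratios $v(a')/v(y)$ are tight for random $y$. This proves (a).

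For (b), it suffices to show that $\Gamma(b,b')=g_f\mathbf 1_{b'=b}+o(1)$ in probability, for each endpoint $b'$. Three classes of walks from $b$ to $b'$ are negligible.

- *Walks that visit $X$.* Let $\Gamma_1=(\lambda_1-A_{G-x_0})^{-1}$. These walks contribute at most $D\sum_{y\in X\setminus\{x_0\}}\Gamma_1(b,y)\Gamma_1(y,b')$. For either endpoint, the corresponding sum of squares has conditional mean $O(|X|N^{1/5}/N)=o(1)$. Apply Cauchy–Schwarz.
- *Walks that avoid $X$ but are not contained in $U_1$.* The same argument with $G-X$ gives the bound $O(\gamma^{-2}|U_1^c|/N)$. By (4), $|U_1^c|\le Ne^{-R^4}$ whp, so this is $o(1)$.
- *Walks in $U_1$ of length above $R^{3/2}$.* By (5), these contribute at most $\sum_{t>R^{3/2}}(\lambda_-/\lambda_1)^t=o(1)$.

For walks of length at most $R^{3/2}$, (5) allows us to replace $\lambda_1$ by $\lambda_0$. Whp the ball of that radius around $b$ in $F$ is a tree containing neither $x_0$ nor another endpoint. So only $b'=b$ contributes, and it contributes the series for $g_f$ truncated at that length. The omitted tail is at most the tail of the convergent series for the $q$-ary tree. ∎

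Call a law $\nu$ of pairs $(g,\beta)$ a *solution* if $g$ has the law of $g_o$ in $\mathbb T$, if $0<\beta<\infty$ almost surely, and if
$$(g,\beta)\overset{d}{=}\Big(\hat g,\ \hat g\sum_{i=1}^{d-1}\beta_i\Big),\qquad\hat g=\Big(\lambda_0-\sum_{i=1}^{d-1}g_i\Big)^{-1}. \tag{6}$$
Here $d\sim\hat p$, and the $(g_i,\beta_i)$ are independent with law $\nu$. With $d\sim p$ instead, define
$$h=\frac{\sum_{i=1}^{d}\beta_i}{\lambda_0-\sum_{i=1}^dg_i}. \tag{7}$$

Let $y_0$ be an independent uniform vertex, and divide every $\beta_f$ by $v(y_0)$. Let $\nu_N$ be the empirical law of the messages. Let $\pi_{N,j}$ be the empirical law, over centers $o$, of the ball $B(o,j)$ together with the messages entering it. These random measures are tight by Section 3.1.

**Proposition 6.2.** *Let $(\nu,\pi_0,\pi_1,\dots)$ be a subsequential limit in distribution of these measures. Almost surely, $\nu$ is a solution. Under $\pi_j$, the ball is distributed as in $\mathbb T^\circ$, and given the ball, the entering messages are independent with law $\nu$. The empirical law of $v/v(y_0)$ converges jointly to the law of $h$.*

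*Proof.* Let $o$ be uniform. Let $f_1,\dots,f_n$ be the partners of the half-edges leaving $B(o,j)$, and let $f'_1,\dots,f'_n$ be independent uniform half-edges. Exchange the partners of $f_i$ and $f_i'$ for every $i$, and exchange their names. Outside an event of probability $o(1)$, this is a measure-preserving involution that produces a simple graph $G'$.

Deleting the $2n$ affected edges from $G$ or from $G'$ gives the same graph $F$. Apply Lemma 6.1 to both graphs. By part (a), the normalized centralities of $G$ and $G'$ agree asymptotically at all but $o(N)$ vertices. Hence so do the empirical measures of the two graphs. By part (b), the messages entering the ball in $G'$ agree asymptotically with the messages at $f'_1,\dots,f_n'$ in $G$.

Given $(G',y_0)$, the ball and the first family of messages form a sample from $\pi_{N,j}(G')$. Given $(G,y_0,o)$, the second family is an independent sample from $\nu_N(G)$. Pass to the limit jointly with the empirical measures and then condition on those measures. This proves the assertion about $\pi_j$.

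The eigenvalue equation at $b$ reads
$$\beta_f=g_f\sum_i\beta_i+(\lambda_0-\lambda_1)g_f\,v(b),$$
where the sum is over the messages entering $b$ from neighbors other than $a$. Since $\lambda_1\to\lambda_0$, the case $j=0$ gives (6). It gives (7) in the same way.

The law of $g$ is determined by (G1), and $\beta\ge0$ by Lemma 6.1(b). Finally, $h>0$ almost surely by tightness, so independence forces $\nu(\beta=0)=0$. ∎

### 6.2 The Tail of a Solution

We do not need to know which solution arises. All solutions have tail exponent $\alpha$, and this holds uniformly among them.

**Proposition 6.3.** *Let $\nu_k$ be any sequence of solutions, and let $W_k$ denote $h$ under $\nu_k$. If $s_k>0$ and $\mathbb E(1-e^{-s_kW_k})\to0$, then for every $t>0$,*
$$\frac{\mathbb E(1-e^{-ts_kW_k})}{\mathbb E(1-e^{-s_kW_k})}\to t^\alpha .$$
*The same holds if $W_k$ denotes $\beta$ under $\nu_k$.*

*Proof.* The multiplier in (6) depends on the summands. We remove this dependence by adding a parameter $a\in[0,q^{-1/2}]$. Put
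$$H(s,a)=\mathbb E\Big[1-\exp\Big(-\frac{s\beta}{1-ag}\Big)\Big].$$
We have $1-ag\ge1/2$, and $1-e^{-x}$ is concave. So $\log H$ is nondecreasing and $1$-Lipschitz in $\log s$, and $2$-Lipschitz in $a$.

*Step 1: linearization.* For the pair on the right side of (6),
$$\frac{\beta}{1-ag}=\sum_i\frac{a_i\beta_i}{1-a_ig_i},\qquad a_i=\Big(\lambda_0-a-\sum_{j\ne i}g_j\Big)^{-1}\in[\lambda_0^{-1},q^{-1/2}].$$
Here $a_i$ is independent of $(g_i,\beta_i)$, and the $i$th term is at most $2\beta_i$. Inclusion–exclusion gives
$$H(s,a)=\mathbb E\sum_iH(sa_i,a_i)+O\big(H(s,0)^2\big), \tag{8}$$
with a constant that does not depend on the solution.

Suppose that $H_k(s_k,0)\to0$. By Arzelà–Ascoli, the functions $H_k(s_kt,a)/H_k(s_k,0)$ have locally uniform subsequential limits. Each limit $\Phi$ is positive, has the same monotonicity and Lipschitz bounds, and satisfies
$$\Phi(t,a)=\mathbb E\sum_i\Phi(ta_i,a_i). \tag{9}$$
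The class of all such functions with $\Phi(1,0)=1$ is compact. It is invariant under dilation of $t$ followed by renormalization.

*Step 2: homogeneity.* We claim that $\Phi(t,a)=t^\alpha\Phi(1,a)$. The argument is a maximum principle of Choquet–Deny type.

Fix $\xi$ in the support of a sum of $D-2$ independent copies of $g$. The map $T(a)=1/(\lambda_0-\xi-a)$ is a contraction of $[0,q^{-1/2}]$. Let $\tau$ be its fixed point, and put
$$\omega=\sup_{t,a}\frac{\Phi(\tau t,a)}{\Phi(t,a)}\in[\tau,1].$$
After dilating and passing to a limit, we obtain a member $\Phi_1$ of the class for which this supremum equals $\omega$ and is attained.

The function $\omega\Phi_1(t,a)-\Phi_1(\tau t,a)$ is continuous and nonnegative, and it satisfies (9). So its zero set is invariant under $(t,a)\mapsto(tT(a),T(a))$. Along an orbit $(t_n,a_n)$ in this set, $a_n\to\tau$ and $t_{n+1}/t_n\to\tau$. Dilating by $t_n$ and passing to a limit again gives $\Phi_2$ with
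$$\Phi_2(\tau^{i+1},\tau)=\omega\,\Phi_2(\tau^i,\tau)\qquad\text{for all }i\in\mathbb Z .$$
Write $\omega=\tau^{\alpha'}$. By the Lipschitz bounds, $\Phi_2(t,a)$ is within constant factors of $t^{\alpha'}$ everywhere.

Now iterate (9) $n$ times from $(1,0)$. This gives an expected sum over the vertices $y$ in generation $n$ of $\mathbb T$. The product of the multipliers along the path to $y$ is the sum of $\lambda_0^{-\text{length}}$ over walks from $o$ stopped at $y$. If $\Gamma$ is the Green function of $\mathbb T$ at $\lambda_0$, this product equals
$$\frac{\Gamma(o,y)}{\Gamma(y,y)}=\frac{g_o\,w(y)}{\Gamma(y,y)}.$$
Both $g_o$ and $\Gamma(y,y)$ lie in $[1/\lambda_0,2]$. So $\mathbb E\sum_{|y|=n}w(y)^{\alpha'}$ stays between two positive constants. By Lemma 4.1, $M(\alpha')=1$, and thus $\alpha'=\alpha$.

The same argument applies to the infimum. Hence $\Phi(\tau t,a)=\tau^\alpha\Phi(t,a)$ for all $t$ and $a$.

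The numbers $\tau$ with this property form a closed subgroup of $(0,\infty)$. Choose $d<D$ with $p_d>0$. The trees with $q$ children per vertex for $n$ generations and $d-1$ children thereafter give distinct points in the support of $g$. So infinitely many values of $\xi$ are available, and they give distinct fixed points in $[1/\lambda_0,1]$. The subgroup is therefore all of $(0,\infty)$, which proves the claim.

*Step 3: conclusion.* Taking $a=0$ proves the statement for $\beta$. For $h$, the derivation of (8) gives
$$\mathbb E(1-e^{-sh})=\mathbb E\sum_{i\le d}H(sa_i,a_i)+O\big(H(s,0)^2\big),$$
now with $d\sim p$ and $a=0$. The left side is at least $H(s,0)/\lambda_0$, because $h\ge\beta_1/\lambda_0$. So the hypothesis implies $H_k(s_k,0)\to0$, and the claim gives the result. ∎

### 6.3 Random Seeds

*Proof of Theorem 1.1(b).* Take any sequence of solutions $\nu_k$, and choose $s_k$ with $\mathbb E(1-e^{-s_kh})=1/k$. By Proposition 6.3, the Laplace transform of a sum of $k$ independent copies of $s_kh$ tends to $\exp(-t^\alpha)$. The convergence criterion for triangular arrays [17, Chapter 15] then gives, for a constant $c_\alpha>0$,
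$$k\,\mathbb P(s_kh>x)\to c_\alpha x^{-\alpha},\qquad\lim_{\varepsilon\to0}\limsup_kk\,\mathbb E[s_kh;\,s_kh\le\varepsilon]=0 . \tag{10}$$

So the ranked copies converge in distribution in $\ell^1$ to the points of a Poisson process with intensity proportional to $x^{-1-\alpha}dx$. After division by their sum, they converge to $\mathrm{PD}(\alpha,0)$. Because the sequence $\nu_k$ was arbitrary, this convergence is uniform over solutions, in the bounded-Lipschitz metric on laws.

Now fix $k$. By Proposition 6.2, every subsequential limit in $N$ of the seed weights is a mixture, over solutions, of normalized samples of $k$ copies of $h$. The uniformity gives the asserted iterated limit.

Finally, $Q$ is a bounded continuous function of the weights. Its mean under $\mathrm{PD}(\alpha,0)$ is the mean of a size-biased pick. That pick has law $\mathrm{Beta}(1-\alpha,\alpha)$ [3], so the mean is $1-\alpha$. ∎

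### 6.4 Clustered Seeds

*Proof of Theorem 1.1(c).* By Proposition 6.2, we may work on $\mathbb T^\circ$ with independent messages drawn from a solution. All bounds below are uniform over solutions.

Let $e$ range over the edges leaving $B=B(o,j)$, with inner endpoints $a_e$. Let $\Gamma$ be the Green function of $\mathbb T^\circ$ at $\lambda_0$. Solving the eigenvalue equation inside $B$ gives the limiting centralities
$$h(x)=\sum_e\Gamma(x,a_e)\beta_e .$$
Put $\chi_e=\sum_{x\in B}w^{a_e}(x)$, using weights in $\mathbb T^\circ$ rooted at $a_e$. Then
$$\max_Bh\ge\lambda_0^{-1}\max_e\beta_e,\qquad h(B)\le2\sum_e\chi_e\beta_e .$$

The walks counted by $\chi_e$ never cross $e$. So, given $B$, it is independent of $\beta_e$. Let $n_j$ be the number of vertices at distance $j$ from $o$. Unimodularity, Cauchy–Schwarz and Lemma 4.2 give
$$\mathbb E\sum_e\chi_e\le q\,\mathbb E\Big[n_j\sum_\ell Z_\ell\Big]\le C\mu^j .$$

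Fix $L$. For large $j$, choose $s$ with $\mathbb E(1-e^{-s\beta})=L\mu^{-j}$. The analogue of (10) for $\beta$ gives $\mathbb P(s\beta>1)\ge cL\mu^{-j}$. The martingale limit of $n_j/\mu^j$ is positive almost surely. Hence, for large $L$ and $j$, we have $s\max_e\beta_e>1$ with probability close to one. On that event,
$$\frac{h(B)}{\max_Bh}\le2\lambda_0\sum_e\chi_e\min(s\beta_e,1).$$
The right side has mean at most $CL$. Since $1/Q(B)\le(h(B)/\max_Bh)^2$, Markov's inequality completes the proof. ∎

## 7 Applications

### 7.1 Nearly Regular Networks

A vertex with $d-1$ children has $g\le\sqrt q/(2q+1-d)$. Therefore
$$M(1)\le\sum_d\hat p_d\,\frac{(d-1)\sqrt q}{2q+1-d}.$$
Suppose that everyone has three or four neighbors. The bound becomes $\frac{\sqrt3}2(1+\hat p_4)$, so $\alpha<1$ whenever $0<p_4\le0.12$.

On these networks, equal-weight DeGroot averaging gives each agent a weight proportional to $4$ or $5$. With everybody informed, it attains the precision of at least $\frac{80}{81}N$ signals. Naive Bayesian agents attain that of only $(\log N)^{1+o(1)}$.

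More generally, suppose that almost everyone has degree $d$ and a small positive fraction has degree $D>d$. By continuity, as that fraction tends to zero,
$$\alpha\to\frac{\log(d-1)}{\log\big(\sqrt{D-1}+\sqrt{D-d}\big)} .$$
For $d=3$ and $D=4$, the limit is about $0.69$. The consensus of many random seeds then retains about $31\%$ of the variance of a single signal. On an exactly regular network, it retains a fraction $1/k$.

These statements take $N\to\infty$ first. The responsible clusters are rare, so when the degrees are close the population needed to see the effect may be extremely large. We prove no rate in $N$.

### 7.2 Binary Beliefs

Suppose that the state is binary with a uniform prior. Let the seeds hold independent, identically distributed log-odds $Y_i$ in favor of the true state. Assume that $Y_1$ has a density and a finite mean, and that $\mathbb P(Y_1<0)>0$.

By [1, Section 7.1], the consensus is wrong when $\sum_ic_iY_i<0$. If $\alpha<1$, Theorem 1.1(b) shows that for random seeds the probability of this event tends, in the same iterated limit, to
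$$\mathbb P\Big(\sum_iP_iY_i<0\Big),\qquad(P_i)\sim\mathrm{PD}(\alpha,0).$$
This probability is positive, because $P_1$ can be arbitrarily close to one. So a society with many independent seeds can become unanimous and certain about the wrong state, even though no seed blocks another.
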